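# GRADIENT CONSISTENCY WITH RESPECT TO THE LIMITING SUBDIFFERENTIAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burke, Hoheisel and Kanzow (2013) observed that a smoothing method yields M-stationary points if the limits of the smoothed gradients form exactly the limiting subdifferential. They knew of no class of non-regular functions with this property, which we call *M-consistency*. We prove that no smoothing function of any kind is M-consistent at a point where a piecewise affine function is not regular. A piecewise $C^1$ function admits M-consistent smoothing throughout an open set only if it is regular there. For locally Lipschitz semialgebraic functions of two variables we give a necessary and sufficient condition, under which integral-convolution with every compactly supported density is M-consistent. The condition covers all differentiable functions of this kind, regular or not. This does not extend to higher dimensions. We construct a differentiable, locally Lipschitz, semialgebraic function on $\mathbb R^3$ for which some smoothing function is M-consistent but no such convolution is. Using Milnor's exotic spheres, we obtain one on $\mathbb R^7$ for which no smoothing function is M-consistent throughout a neighborhood of the origin.

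**Key Words:** Smoothing method, limiting subdifferential, M-stationarity, piecewise affine function, weak slope

**Mathematics Subject Classification (2020):** 49J52, 90C26, 58E05

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x)$$

with a locally Lipschitz objective. A smoothing method works with continuously differentiable approximations $s_f(\cdot,\mu)$ of $f$. It computes points $x^k$ with $\nabla_x s_f(x^k,\mu_k)\to0$ for parameters $\mu_k\downarrow0$. An accumulation point $\bar x$ then satisfies $0\in\mathcal L(\bar x)$, where

$$\mathcal L(\bar x):=\operatorname*{Lim\,sup}_{x\to\bar x,\ \mu\downarrow0}\nabla_x s_f(x,\mu).$$

*Gradient consistency* in the sense of Chen [7] means that the convex hull of this set is the Clarke subdifferential, so that $\bar x$ is C-stationary. It holds for mollifiers, see [11] and [16, Theorem 9.67]. Burke, Hoheisel and Kanzow [5] proved it for compositions of smooth mappings with finite max-functions, under a sign or a rank condition.

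By [5, Lemma 3.1], the set $\mathcal L(\bar x)$ always contains the limiting subdifferential $\partial f(\bar x)$. The strongest possible improvement of these results is therefore

$$\mathcal L(\bar x)=\partial f(\bar x), \tag{1}$$

which gives M-stationarity. This is condition (5) of [5], and we call it *M-consistency*. For regular functions it is equivalent to gradient consistency. At the end of [5, Section 3] it is left open whether (1) holds for some class of non-regular functions.

We treat this question for arbitrary smoothing functions, with three conclusions.

- For piecewise affine functions, and for the composite functions of [5] under the rank condition, (1) can be achieved at a point if and only if $f$ is regular there (Theorem 4.2). For piecewise $C^1$ functions, it can be achieved at all points of an open set if and only if $f$ is regular on that set (Theorem 4.3).
- For locally Lipschitz semialgebraic functions on $\mathbb R^2$, we characterize the points at which (1) can be achieved. At such points, convolution with any compactly supported density achieves it (Theorem 5.2). This provides a class of the kind asked for in [5], including functions with nonconvex limiting subdifferential.
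- For differentiable, locally Lipschitz, semialgebraic functions, these convolutions always work in the plane. They can all fail in $\mathbb R^3$ (Proposition 6.2), and in $\mathbb R^7$ there may be no smoothing function that satisfies (1) everywhere (Theorem 6.4).

The earlier instances of (1) that we know have a convex right-hand side. They include the convex composite functions of [4], which are regular under the usual constraint qualification. They also include the pathological functions of [3], whose limiting and Clarke subdifferentials coincide. For definable smoothing families, Schechtman [17] shows that $\mathcal L$ admits a variational stratification. This identifies $\mathcal L$ on a dense open set, but does not decide (1) at points of nonsmoothness.

Limits of gradients of uniform approximations go back to Warga's derivate containers [20]. Vichery's homological subdifferential [19] is a lower bound for such limits that lies between the limiting and the Clarke subdifferential. Our Lemma 3.2 is a bound of the same type. The new point in Section 4 is that this bound leaves the limiting subdifferential for *every* nonconvex piecewise linear function.

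Section 2 collects the tools, and Section 3 contains two lemmas on general smoothing functions. Sections 4, 5 and 6 prove the three groups of results above. Section 7 gives some final remarks.

We write $B_r(x)$ for the closed Euclidean ball, $e_i$ for the $i$-th unit vector, and $(t)_+:=\max\{t,0\}$. For a function $h$ and a vector $v$ we put $h_v(x):=h(x)-v^Tx$. Statements from [5] are numbered as in its preprint version.

## 2 Preliminaries

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz. Its regular, limiting and Clarke subdifferentials are denoted by $\hat\partial f$, $\partial f$ and $\bar\partial f=\operatorname{conv}\partial f$, see [16]. We also use

$$\hat\partial^+f:=-\hat\partial(-f),\qquad \partial^+f:=-\partial(-f).$$

The function $f$ is *regular* at $\bar x$ if $\hat\partial f(\bar x)=\partial f(\bar x)$. In that case both sets equal $\bar\partial f(\bar x)$.

We call a function *flat* at $\bar x$ if its Lipschitz constant on $B_r(\bar x)$ tends to $0$ with $r$. Adding such a function does not change $\partial f(\bar x)$, see [15, Proposition 1.107]. If $H$ is $C^1$ and $H'(\bar x)$ is surjective, then by [16, Exercise 10.7]

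$$\partial(f\circ H)(\bar x)=H'(\bar x)^T\partial f(H(\bar x)). \tag{2}$$

Suppose that the directional derivative $h:=f'(\bar x;\cdot)$ exists. Then $h$ is Lipschitz and positively homogeneous, the quotients $(f(\bar x+\tau y)-f(\bar x))/\tau$ converge to $h(y)$ locally uniformly as $\tau\downarrow0$, and

$$\hat\partial f(\bar x)=\hat\partial h(0)=\{v\mid h_v\ge0\}. \tag{3}$$

A function is *piecewise $C^1$* if it is locally a continuous selection of finitely many $C^1$ functions $f_i$. Its directional derivative at $x$ then exists and is a continuous selection of the linear forms $\nabla f_i(x)^T(\cdot)$ with $i\in I(x):=\{i\mid f_i(x)=f(x)\}$, see [18]. By *piecewise linear* we mean piecewise affine and positively homogeneous.

**Definition 2.1** (Weak slope [9, 13]). *The weak slope $|d\varphi|(x)$ of a continuous function $\varphi:\mathbb R^n\to\mathbb R$ is the supremum of all $\sigma\ge0$ for which there are $\delta>0$ and a continuous map $\eta:B_\delta(x)\times[0,\delta]\to\mathbb R^n$ with*

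$$\|\eta(y,t)-y\|\le t,\qquad \varphi(\eta(y,t))\le\varphi(y)-\sigma t .$$

The definition shows that the weak slope is lower semicontinuous in $x$. It also shows that the weak slope changes by at most $\varepsilon$ when we add a function that is $\varepsilon$-Lipschitz near $x$. Hence $(x,v)\mapsto|dh_v|(x)$ is lower semicontinuous, and

$$|d(h+g)|(x)=|dh_{-\nabla g(x)}|(x)\qquad\text{for } g\in C^1. \tag{4}$$

For Lipschitz, positively homogeneous $h$ we define

$$Wh(x):=\{v\mid |dh_v|(x)=0\}.$$

Then

$$Wh(x)\subset Wh(0)\cap\bar\partial h(x). \tag{5}$$

Indeed, $|dh_v|$ is constant along open rays and lower semicontinuous at $0$. Moreover, if $v\notin\bar\partial h(x)$, translation in a suitable fixed direction decreases $h_v$ at a uniform rate near $x$.

We use the following case of the mountain pass theorem of [9, 13].

**Theorem 2.2.** *Let $\Phi:\mathbb R^n\to\mathbb R$ be continuous and unbounded below, with a strict local minimizer $x^0$. Suppose that every sequence with $|d\Phi|(x^k)\to0$ is bounded. Then there is a point $x$ with $|d\Phi|(x)=0$ and $\Phi(x)>\Phi(x^0)$.*

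In Section 5 we need three facts from semialgebraic geometry. In the last two, $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz and semialgebraic.

- **(S1)** The frontier $\operatorname{cl}A\setminus A$ of a nonempty semialgebraic set $A$ has smaller dimension than $A$. The domain of a semialgebraic function splits into finitely many $C^1$ cells on which the function is $C^1$, see [1].
- **(S2)** The graph of $\hat\partial f$ is semialgebraic of dimension at most $n$, see [10].
- **(S3)** The function $f$ is directionally differentiable and semismooth [2]. That is, if $x^k\to\bar x$, $(x^k-\bar x)/\|x^k-\bar x\|\to u$ and $v^k\in\bar\partial f(x^k)$, then $u^Tv^k\to f'(\bar x;u)$.

## 3 Gradient limits of general smoothing functions

Throughout, $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz. As in [5], a *smoothing function* for $f$ is a family of $C^1$ functions $s_f(\cdot,\mu)$, $\mu>0$, that converges to $f$ continuously, or equivalently locally uniformly, as $\mu\downarrow0$. It is *M-consistent at $\bar x$* if (1) holds.

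A *convolution smoothing* is a smoothing function of the form

$$s_f(x,\mu)=\int_{\mathbb R^n}f(x-\mu z)\psi(z)\,dz,$$

where $\psi$ is a probability density with compact support. Its gradient is $\int\nabla f(x-\mu z)\psi(z)\,dz$, and therefore $\mathcal L(\bar x)\subset\bar\partial f(\bar x)$. Thus every convolution smoothing is M-consistent wherever $\partial f(\bar x)$ is convex, in particular at regular points.

**Lemma 3.1.** *Let $s_f$ be a smoothing function for $f$.*

*a) We have $\partial f(\bar x)\cup\partial^+f(\bar x)\subset\mathcal L(\bar x)$.*

*b) If $\mathcal L(\bar x)$ is bounded, then $\operatorname{dist}(\nabla_xs_f(x,\mu),\mathcal L(\bar x))\to0$ as $x\to\bar x$ and $\mu\downarrow0$.*

*Proof.* a) Apply [5, Lemma 3.1] to $f$ and to $-f$.

b) It suffices to show that the gradients remain bounded. Let $R$ exceed the norms of all elements of $\mathcal L(\bar x)$. There is a ball $U$ around $\bar x$ on which $\|\nabla_xs_f(\cdot,\mu)\|\ne R$ for all small $\mu$. For each such $\mu$, the norm is either below $R$ on all of $U$ or above $R$ on all of $U$.

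Suppose the second case occurs along a sequence $\mu_k\downarrow0$. The functions $s_f(\cdot,\mu_k)$, extended as a step function of $\mu$, then form a smoothing function without any gradient limit at $\bar x$. This contradicts a), since $\partial f(\bar x)\neq\emptyset$. □

The next lemma is a weak slope counterpart of [19, Proposition 4.4].

**Lemma 3.2.** *Suppose that $h=f'(\bar x;\cdot)$ exists. Then $Wh(0)\subset\mathcal L(\bar x)$ for every smoothing function $s_f$.*

*Proof.* Let $v\notin\mathcal L(\bar x)$. After a translation and the subtraction of an affine function, we may assume $\bar x=0$, $f(0)=0$ and $v=0$. There is $c>0$ with $\|\nabla_xs_f(x,\mu)\|\ge2c$ for all small $\|x\|$ and $\mu$.

The functions $y\mapsto s_f(\tau y,\mu)/\tau$ approximate $h$ uniformly on $B_3(0)$ if first $\tau$ and then $\mu$ is chosen small. Mollifying them, we obtain $C^\infty$ functions $\varphi_k$ with

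$$\|\nabla\varphi_k\|\ge c\quad\text{and}\quad|\varphi_k-h|\le c\,2^{-k-4}\quad\text{on }B_2(0).$$

Let $\Gamma_k$ be the flow of $-\nabla\varphi_k/\|\nabla\varphi_k\|$. As long as it stays in $B_2(0)$,

$$\|\Gamma_k(y,t)-y\|\le t,\qquad h(\Gamma_k(y,t))\le h(y)-ct+c\,2^{-k-3}.$$

For $y\in B_{1/2}(0)$ put $\eta(y,0):=y$ and

$$\eta(y,t):=\Gamma_k\big(\Gamma_{k+1}(y,2^{-k}-t),\,2t-2^{-k}\big)\qquad(2^{-k-1}\le t\le2^{-k},\ k\ge1).$$

The two formulas that apply at $t=2^{-k}$ agree. The flow times add up to $t$, so $\|\eta(y,t)-y\|\le t$, and $\eta$ is also continuous at $t=0$. Finally,

$$h(\eta(y,t))\le h(y)-ct+c\,2^{-k-2}\le h(y)-\tfrac c2\,t .$$

Hence $|dh|(0)\ge c/2$, that is, $v\notin Wh(0)$. □

## 4 Piecewise affine and piecewise smooth functions

For $\min\{x_1,x_2\}$, the example in [5], Lemma 3.1 a) already excludes M-consistency. In general this test is too weak. For instance, the median $h$ of $x_1,x_2,0$ is odd, so $\partial^+h(0)=\partial h(0)$. The following lemma covers all cases.

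**Lemma 4.1.** *If $h:\mathbb R^n\to\mathbb R$ is piecewise linear and not convex, then $Wh(0)\not\subset\partial h(0)$.*

*Proof.* We have $h(x+y)=h(x)+h'(x;y)$ for small $y$, and only finitely many functions $h'(x;\cdot)$ occur. Hence $\hat\partial h$ and $\bar\partial h$ take finitely many values, all of which are polytopes or empty. Also, $v\in\hat\partial h(x)$ holds exactly when $x$ is a local minimizer of $h_v$. By homogeneity,

$$K:=\partial h(0)=\bigcup_x\hat\partial h(x).$$

Euler's identity for the linear pieces gives

$$h(x)=w^Tx\qquad\forall w\in\bar\partial h(x). \tag{6}$$

Put $C:=\hat\partial h(0)$. If $K=C$, then (3) and (6) show that $h$ equals the support function of $C$ at all points of differentiability, hence everywhere. Since $h$ is not convex, $K\ne C$.

Among the polytopes $\hat\partial h(x)$ not contained in $C$, choose one of largest dimension, say $Q=\hat\partial h(x^0)$. Let $T$ be the subspace parallel to its affine hull $\operatorname{aff}Q$. For each value $P$ of $\hat\partial h$ or $\bar\partial h$, the boundary of $P\cap\operatorname{aff}Q$ in $\operatorname{aff}Q$ is nowhere dense. We can therefore choose $v\in Q\setminus C$ outside all these boundaries. For small $r>0$, every such $P$ that meets $B_r(v)$ contains $v$, and hence contains a neighborhood of $v$ in $v+T$.

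If this $P$ is a value of $\hat\partial h$, the maximality of $Q$ gives $P\subset v+T$. If $P=\bar\partial h(x)$, then (6) gives $x\in T^\perp$. Thus

$$w\in K\cap\bar\partial h(x)\cap B_r(v)\quad\Longrightarrow\quad w-v\in T\ \text{ and }\ x\in T^\perp. \tag{7}$$

In particular, $x^0\in T^\perp$.

Now assume that $Wh(0)\subset K$. By (5), the implication (7) applies to every $w\in Wh(x)\cap B_r(v)$. Since $v\notin C$, there is a unit vector $e$ with $h_v(e)<0$. Fix $0<\varepsilon<\min\{r,-h_v(e)\}$ and define

$$\Phi(x):=h_v(x)+\varepsilon\sqrt{1+\|x-x^0\|^2},\qquad w(x):=v-\varepsilon\frac{x-x^0}{\sqrt{1+\|x-x^0\|^2}}\in B_r(v).$$

Then $x^0$ is a strict local minimizer of $\Phi$, and $\Phi(te)\to-\infty$ as $t\to\infty$. By (4), $|d\Phi|(x)=|dh_{w(x)}|(x)$.

If $|d\Phi|(x)=0$, then $w(x)\in Wh(x)$. So (7) gives $x-x^0\in T\cap T^\perp$, that is, $x=x^0$.

Next suppose that $|d\Phi|(x^k)\to0$ and $\|x^k\|\to\infty$. On a subsequence, $x^k/\|x^k\|\to u$ and $w(x^k)\to v-\varepsilon u$. Homogeneity and lower semicontinuity yield $v-\varepsilon u\in Wh(u)$. By (7), the unit vector $u$ lies in $T\cap T^\perp$, which is impossible.

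Hence Theorem 2.2 applies and provides a point $x\neq x^0$ with $|d\Phi|(x)=0$. This is a contradiction. □

We can now prove the main result of this section.

**Theorem 4.2.** *Let $f=g\circ P\circ H$, where $H:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^l\to\mathbb R$ are $C^1$ and $P:\mathbb R^m\to\mathbb R^l$ is piecewise affine. Assume that $H$ is affine or that $\operatorname{rank}H'(\bar x)=m$.*

*a) If $f$ is regular at $\bar x$, every convolution smoothing is M-consistent at $\bar x$.*

*b) If $f$ is not regular at $\bar x$, there is a vector $v\notin\partial f(\bar x)$ that belongs to $\mathcal L(\bar x)$ for every smoothing function of $f$.*

*In particular, this holds at every point for every piecewise affine $f$.*

*Proof.* Part a) was noted in Section 3. For b), put $\bar y:=H(\bar x)$ and

$$p(y):=\nabla g(P(\bar y))^TP'(\bar y;y).$$

Then $p$ is piecewise linear, $g\circ P-p(\cdot-\bar y)$ is flat at $\bar y$, and $h:=f'(\bar x;\cdot)=p\circ H'(\bar x)$.

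We claim that $\partial f(\bar x)=\partial h(0)$. If $H$ is affine, this holds because $f-h(\cdot-\bar x)$ is flat at $\bar x$. Under the rank condition, both sets equal $H'(\bar x)^T\partial p(0)$ by (2).

If $h$ were convex, then $\partial h(0)=\hat\partial h(0)$, and $f$ would be regular at $\bar x$ by (3). Hence Lemma 4.1 provides $v\in Wh(0)\setminus\partial f(\bar x)$, and Lemma 3.2 completes the proof. □

In case b), the point $\bar x$ is not M-stationary for $f_v$. Nevertheless, every smoothing function of $f_v$ has points $x^k\to\bar x$ and parameters $\mu_k\downarrow0$ along which its gradient tends to zero.

Without any qualification on the inner mapping, the same dichotomy holds on open sets.

**Theorem 4.3.** *Let the locally Lipschitz function $f$ be piecewise $C^1$ on an open set $\Omega$. The following are equivalent:*

*a) For each $x\in\Omega$, some smoothing function of $f$ is M-consistent at $x$.*

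*b) The function $f$ is regular at every point of $\Omega$.*

*Proof.* Only a) ⇒ b) needs proof. The statement is local, so let $f$ be a selection of $C^1$ functions $f_1,\dots,f_m$ on $\Omega$. Let $N$ be the set of $x\in\Omega$ for which $f'(x;\cdot)$ is not convex.

*Step 1: Segments that miss $N$.* Fix $\bar x\in\Omega$ and $\varepsilon>0$. Let $U\subset\Omega$ be an open ball around $\bar x$ on which $\|\nabla f_i-\nabla f_i(\bar x)\|\le\varepsilon$ for all $i$. Suppose that $[y,z]\subset U$ misses $N$, and put $\varphi(t):=f(y+t(z-y))$. The one-sided derivatives satisfy $\varphi'_-\le\varphi'_+$. Their values lie in a union $J$ of $m$ intervals of length $2\varepsilon\|z-y\|$.

Let $s<t$ and $\varphi'_+(s)>c>\varphi'_-(t)$. Then $\tau\mapsto\varphi(\tau)-c\tau$ has an interior maximum on $[s,t]$. There we have $\varphi'_-\ge c\ge\varphi'_+$, so $c\in J$. It follows that

$$\varphi'_+(s)\le\varphi'_-(t)+2m\varepsilon\|z-y\|\qquad(0\le s<t\le1).$$

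Integration gives

$$f(z)\ge f(y)+f'(y;z-y)-2m\varepsilon\|z-y\|, \tag{8}$$

$$2f\big(\tfrac{y+z}2\big)\le f(y)+f(z)+m\varepsilon\|z-y\|. \tag{9}$$

Suppose that $N=\emptyset$. In (8), bound $f'(y;z-y)$ from below by a regular subgradient at $y$, and let $y\to\bar x$. Since $\varepsilon$ is arbitrary, this yields $\partial f(\bar x)\subset\hat\partial f(\bar x)$. It remains to show that $N\ne\emptyset$ contradicts a).

*Step 2: $N$ is dense in a piece of a hypersurface.* Choose $\bar x\in N$ such that $I:=I(\bar x)$ has the fewest elements. Near $\bar x$ we have $I(x)\subset I$, with equality for $x\in N$. Since $f'(\bar x;\cdot)$ is not linear, there are $i,j\in I$ with $\nabla f_i(\bar x)\ne\nabla f_j(\bar x)$. After shrinking $\Omega$ around $\bar x$, the set $N$ lies in the $C^1$ hypersurface $M:=\{f_i=f_j\}$.

Suppose that $N$ is nowhere dense in $M$. Let $u$ be a direction not tangent to $M$ at $\bar x$. Projection along $u$ maps a neighborhood of $\bar x$ in $M$ homeomorphically onto an open subset of $u^\perp$. So every segment near $\bar x$ parallel to $u$ is a limit of segments that miss $N$, and it satisfies (9). Rescaling and letting $\varepsilon\downarrow0$, we find that $f'(\bar x;\cdot)$ is midpoint convex in the direction $u$. Such directions are dense, so $f'(\bar x;\cdot)$ is convex, contrary to $\bar x\in N$.

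Hence $N$ is dense in a nonempty relatively open set $M'\subset M$. By continuity, all $f_i$ with $i\in I$ coincide on $M'$.

*Step 3: A point where M-consistency fails.* Take $x^*\in N\cap M'$ and put $h:=f'(x^*;\cdot)$. We claim that $\partial f(x^*)=\partial h(0)$. This identity is unaffected by $C^1$ changes of coordinates and by the addition of $C^1$ functions. To prove it, we may thus assume that $x^*=0$ and that all $f_i$, $i\in I$, vanish on $\{x_1=0\}$ near $0$.

Then $\nabla f_i(0)=\alpha_ie_1$ for some $\alpha_i$, and $f_i(x)/x_1\to\alpha_i$ as $x\to0$. On each small half ball $\{\pm x_1>0\}$, the continuous function $f(x)/x_1$ stays close to the finite set $\{\alpha_i\}$. It therefore tends to a single value $\alpha^\pm$, and only indices with $\alpha_i=\alpha^\pm$ are active there. Consequently $\nabla(f-h)(x)\to0$ as $x\to0$ outside a null set. So $f-h$ is flat at $0$, which proves the claim.

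Since $h$ is not convex, Lemmas 4.1 and 3.2 show that no smoothing function is M-consistent at $x^*$. □

The assumption on $H$ in Theorem 4.2 cannot be dropped, and Theorem 4.3 has no pointwise version.

**Example 4.4.** Let $f(x):=|x_1|-|x_1-x_2^2|-|x_1+x_2^2|$. Almost everywhere $\nabla f(x)=(\pm1,O(|x_2|))$, so $\bar\partial f(0)=[-1,1]\times\{0\}$. Near each point $(0,x_2)$ with $x_2\ne0$ we have $f(x)=|x_1|-2x_2^2$. Hence $\partial f(0)=\bar\partial f(0)$, and every convolution smoothing is M-consistent at $0$. However, $f'(0;y)=-|y_1|$, so $f$ is not regular at $0$.

## 5 Smoothing in the plane

By Theorem 4.3, a non-regular function that satisfies (1) everywhere cannot be piecewise $C^1$. We find such functions among the semialgebraic ones. The necessary condition rests on the following lemma.

**Lemma 5.1.** *Let $h:\mathbb R^2\to\mathbb R$ be Lipschitz and positively homogeneous, and neither convex nor concave. Then $Wh(0)\setminus\hat\partial h(0)$ has nonempty interior.*

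*Proof.* Let $A$ be the set of $v$ for which $h_v$ has the signs $-,+,-,+$ at some unit vectors $u^1,\dots,u^4$ in cyclic order. This set is open and disjoint from $\hat\partial h(0)$.

Let $v\in A$. The rays through $u^1$ and $u^3$ lie in different components of $\{h_v<0\}$. Suppose that $|dh_v|(0)>0$, and take $\eta$ and $\delta$ from Definition 2.1 with $\sigma>0$. On the path $\Pi:=[\delta u^1,0]\cup[0,\delta u^3]$ we have $h_v\le0$. So $\eta(\Pi,\delta)$, together with the curves $\eta(\delta u^1,\cdot)$ and $\eta(\delta u^3,\cdot)$, joins the two rays within $\{h_v<0\}$. This is impossible, and hence $A\subset Wh(0)$.

Suppose that $A=\emptyset$. Since $h$ is not concave, it falls strictly below its chord somewhere on a segment $[y,z]$. By continuity, we may take this segment on a line that misses the origin. Affine functions on such a line are restrictions of linear forms. Lowering the chord until it supports $h$, we obtain $v$ with

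$$h_v\ge0\ \text{on }[y,z],\qquad h_v(y)>0,\qquad h_v(z)>0,\qquad h_v(x^0)=0\ \text{for some }x^0\in(y,z).$$

A point with $h_v<0$ would lie outside the cone spanned by $y$ and $z$, and then $v+\varepsilon x^0\in A$ for small $\varepsilon>0$. Thus $h_v\ge0$ on $\mathbb R^2$.

The same argument for $-h$ gives $w$ with $h_w\le0$. Then $v=w$ and $h$ is linear, a contradiction. □

**Theorem 5.2.** *Let $f:\mathbb R^2\to\mathbb R$ be locally Lipschitz and semialgebraic, and let $\bar x\in\mathbb R^2$. The following are equivalent:*

*a) Some smoothing function of $f$ is M-consistent at $\bar x$.*

*b) The function $f'(\bar x;\cdot)$ is convex or concave, and $\partial^+f(\bar x)\subset\partial f(\bar x)$.*

*c) Every convolution smoothing of $f$ is M-consistent at $\bar x$.*

*Proof.* Let $\bar x=0$, $f(0)=0$ and $h:=f'(0;\cdot)$. Clearly c) implies a).

a) ⇒ b). The inclusion follows from Lemma 3.1 a). The set $\{0\}\times(\partial f(0)\setminus\hat\partial f(0))$ lies in the frontier of the graph of $\hat\partial f$. By (S1) and (S2), it has dimension at most one. By Lemma 3.2 and (3),

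$$Wh(0)\setminus\hat\partial h(0)\subset\partial f(0)\setminus\hat\partial f(0).$$

So Lemma 5.1 shows that $h$ is convex or concave.

b) ⇒ c). We first show that, for all but finitely many $x$,

$$\bar\partial f(x)=\hat\partial f(x)\cup\hat\partial^+f(x). \tag{10}$$

Take a cell decomposition as in (S1). On the open cells, (10) is clear. The frontier of the graph of $\nabla f$ over the open cells has dimension at most one. It therefore has finite fibers over all but finitely many points.

Let $x$ be a point of a one-dimensional cell that has a finite fiber and is not in the closure of another such cell. The cell divides small neighborhoods of $x$ into two connected sides. The cluster set of the bounded map $\nabla f$ at $x$ from either side is connected and finite, so it is a single point. Call these two points $a$ and $b$. Then $\bar\partial f(x)=[a,b]$, and $f'(x;y)$ equals $a^Ty$ and $b^Ty$ on two complementary half planes. Being continuous, it is the maximum or the minimum of these forms. This proves (10).

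For a unit vector $u$, define

$$Q_\delta:=\Big\{x\ \Big|\ 0<\|x\|<\delta,\ \Big\|\frac x{\|x\|}-u\Big\|<\delta\Big\},\qquad D_\delta:=\operatorname{cl}\bigcup_{x\in Q_\delta}\bar\partial f(x),\qquad D(u):=\bigcap_{\delta>0}D_\delta .$$

The sector $Q_\delta$ is connected, and $\bar\partial f$ is upper semicontinuous with nonempty compact convex values. Hence the nested compact sets $D_\delta$ are connected, and so is $D(u)$. By (S3), the set $D(u)$ lies in the line $\{v\mid u^Tv=h(u)\}$. It is therefore *convex*. Moreover, (10) and b) give

$$D(u)\subset\partial f(0)\cup\partial^+f(0)=\partial f(0).$$

Now let $s_f$ be a convolution smoothing with density $\psi$. Let $v=\lim\nabla_xs_f(x^k,\mu_k)$ with $x^k\to0$ and $\mu_k\downarrow0$. On a subsequence, one of two cases occurs.

In the first case, $\|x^k\|/\mu_k\to\infty$ and $x^k/\|x^k\|\to u$. For each $\delta>0$, the set $x^k-\mu_k\operatorname{supp}\psi$ eventually lies in $Q_\delta$, so $v\in\operatorname{conv}D_\delta$. The compact sets $D_\delta$ decrease to the convex set $D(u)$. Hence $v\in D(u)\subset\partial f(0)$.

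In the second case, $x^k/\mu_k\to z$. The functions $f^k(y):=f(\mu_ky)/\mu_k$ converge to $h$ locally uniformly, with locally uniformly bounded gradients. Thus $\nabla f^k\to\nabla h$ weakly-∗ in $L^\infty$ on bounded sets. Since translation is continuous in $L^1$,

$$v=\lim_{k\to\infty}\int\nabla f^k(y)\,\psi\Big(\frac{x^k}{\mu_k}-y\Big)dy=\int\nabla h(y)\,\psi(z-y)\,dy\in\bar\partial h(0).$$

By (3), the last set is $\hat\partial f(0)$ if $h$ is convex and $\hat\partial^+f(0)$ if $h$ is concave. Again $v\in\partial f(0)$.

Thus $\mathcal L(0)\subset\partial f(0)$, and Lemma 3.1 a) gives equality. □

**Corollary 5.3.** *Let $f:\mathbb R^2\to\mathbb R$ be locally Lipschitz and semialgebraic. Suppose that $f'(x;\cdot)$ is convex for every $x$, as is the case when $f$ is differentiable. Then every convolution smoothing of $f$ is M-consistent at every point.*

*Proof.* Let $v\in\hat\partial^+f(x)$, so that $f'(x;y)\le v^Ty$ for all $y$. Convexity gives $f'(x;y)\ge-f'(x;-y)\ge v^Ty$, and hence $v\in\hat\partial f(x)$. Passing to limits, we obtain condition b) of Theorem 5.2 at every point. □

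This class contains functions for which (1) is strictly stronger than gradient consistency.

**Example 5.4.** Put $f(0):=0$ and

$$f(x):=\frac{x_1^4x_2}{x_1^4+x_2^2}+\frac{x_1x_2^4}{x_1^2+x_2^4}\qquad(x\ne0).$$

Since $|f(x)|\le\|x\|^2/2$, the function is differentiable everywhere, with $\nabla f(0)=0$. Let $\beta(t):=t/(1+t^2)$ and $\beta'(\pm\infty):=0$. Then

$$\nabla f(x)=\big(\beta'(x_1/x_2^2),\ \beta'(x_2/x_1^2)\big)+O(\|x\|).$$

The range of $\beta'$ is $[-\frac18,1]$, and at least one of the two arguments has modulus at least $1/\|x\|$. Hence $f$ is locally Lipschitz and

$$\partial f(0)=\big([-\tfrac18,1]\times\{0\}\big)\cup\big(\{0\}\times[-\tfrac18,1]\big).$$

By Corollary 5.3, the gradient limits of every convolution smoothing at $0$ form exactly this cross. For $v=(\frac14,\frac14)$, the origin is C-stationary for $f_v$. Yet it is not a limit of approximately stationary points of any convolution smoothing of $f_v$.

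## 6 Differentiable functions in higher dimensions

We now show that Corollary 5.3 depends on the dimension. Shrinking bump functions are a known way to create large limiting subdifferentials of differentiable functions, see [8]. We let a single bump shrink continuously.

**Lemma 6.1.** *Let $b:\mathbb R^k\times\mathbb R^j\to\mathbb R$, $j\ge0$, be $C^1$ and semialgebraic with compact support. Define*

$$f(y,z,t):=t^2\,b(y/t^2,z/t)\quad(t>0),\qquad f(y,z,t):=0\quad(t\le0). \tag{11}$$

*Then $f$ is semialgebraic, locally Lipschitz and differentiable, and it is $C^1$ outside the origin. The partial gradient $\nabla_yf$ takes its values in the compact set $K_b:=\nabla_yb(\mathbb R^{k+j})$, and $\partial f(0)=K_b\times\{0\}$.*

*Proof.* For some $R$, the function $f$ vanishes outside the closed set $\{\|y\|\le Rt^2,\ \|z\|\le Rt,\ t\ge0\}$. This set meets $\{t=0\}$ only at the origin, so $f$ is $C^1$ elsewhere. Since $f=O(t^2)$, we have $\nabla f(0)=0\in K_b\times\{0\}$. For $t>0$ we have $\nabla_yf(y,z,t)=\nabla_yb(y/t^2,z/t)$, and the other partial derivatives are $O(t)$. The assertions follow. □

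**Proposition 6.2.** *There is a differentiable, locally Lipschitz, semialgebraic function on $\mathbb R^3$ that has an everywhere M-consistent smoothing function, although no convolution smoothing is M-consistent at the origin.*

*Proof.* On $\mathbb R^2$, consider the concave function

$$c(y):=2y_1-\|y\|-(\|y\|-3)_+^2 .$$

Let $\chi$ be $C^1$ and piecewise quadratic, with $\chi=0$ on $(-\infty,\frac12]$, $0\le\chi'\le1$, and $\chi'=1$ on $[1,\infty)$. Then $b:=\chi\circ c$ satisfies the assumptions of Lemma 6.1 with $k=2$ and $j=0$. Let $f$ be given by (11).

On the support of $b$, the unit vector $\omega:=y/\|y\|$ has $\omega_1\ge\frac12$. Moreover, $\nabla b(y)=\lambda(2e_1-\gamma\omega)$ with $\lambda\in[0,1]$ and $\gamma\ge1$. Therefore

$$\omega^T(2e_1-\nabla b(y))=2(1-\lambda)\omega_1+\lambda\gamma\ge1 .$$

So $K_b$ misses the open unit disc around $2e_1$.

Near $y^0:=2e_1$ we have $\nabla b(y)=2e_1-y/\|y\|$. Given a density $\psi$, fix a small $\varepsilon>0$. Evaluate the convolution smoothing at $x=(t^2y^0,t)$ and $\mu=\varepsilon t^2$. As $t\downarrow0$, the last component of its gradient tends to $0$, and the first two tend to

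$$2e_1-\int_{\mathbb R^2\times\mathbb R}\frac{y^0-\varepsilon\zeta}{\|y^0-\varepsilon\zeta\|}\,\psi(\zeta,\tau)\,d\zeta\,d\tau .$$

The integral is an average of unit vectors that are not almost all equal, so its norm is less than one. Hence this gradient limit is not in $\partial f(0)$.

Next we show that $K_b$ is star-shaped with respect to $0$. Let $\nabla b(y)\ne0$ and $a:=\nabla c(y)$. For $\lambda\in[0,1]$, the maximizers of $c-\lambda a^T(\cdot)$ form a nonempty compact convex set that depends upper semicontinuously on $\lambda$. The union of these sets is thus connected. It contains $y$ and a zero of $\nabla b$, and on it $\nabla b$ is a nonnegative multiple of $a$. Hence $[0,\nabla b(y)]\subset K_b$.

Finally, let $\theta:\mathbb R\to[0,1]$ be $C^1$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Then $s_f((y,t),\mu):=\theta(t/\mu)f(y,t)$ is a smoothing function. Near any point other than the origin it equals $f$ for small $\mu$. Its gradient is $\theta(t/\mu)\nabla f+O(\mu)$. Since $K_b$ is star-shaped, it is M-consistent at the origin as well. □

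To exclude all smoothing functions, we need a bump that cannot be deformed to zero. Write points of $\mathbb R^6$ as $\xi=(y,z)\in\mathbb R^k\times\mathbb R^{6-k}$. Call a compactly supported $C^1$ function $b$ on $\mathbb R^6$ *$k$-admissible* if $\nabla_yb\ne-e_k$ everywhere. This is an open condition in the $C^1$ norm.

Call $b$ *removable* if it is joined to $0$ by a $C^1$-continuous path of $k$-admissible functions with supports in a common compact set. If $b$ is $C^\infty$, the path can be taken $C^\infty$ in all variables. To see this, replace it by a nearby polygonal path with $C^\infty$ vertices and reparametrize.

The link between functions without critical points and diffeomorphisms is due to Cerf [6]. The filtration used in the next proof is that of Gromoll [12].

**Lemma 6.3.** *For some $k\in\{1,\dots,6\}$ there is a semialgebraic $k$-admissible function that is not removable.*

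*Proof.* Milnor [14] proved that some orientation preserving diffeomorphism of $S^6$ is not smoothly isotopic to the identity. After an isotopy, it is the identity near a point. Removing that point, we obtain a compactly supported $C^\infty$ diffeomorphism $\Theta$ of $\mathbb R^6$ that no compactly supported smooth isotopy joins to the identity.

Among all such diffeomorphisms, choose one for which $\Theta_i(\xi)=\xi_i$ holds for all $i>k$, with $k$ as small as possible. Then $k\ge1$. The Jacobian of $\Theta$ is invertible and block triangular, so $\nabla_y\Theta_k\ne0$. Thus $b(\xi):=\Theta_k(\xi)-\xi_k$ is $k$-admissible.

Suppose that $b$ is removable along a smooth path $b_s$ with $b_0=0$ and $b_1=b$. Put $u_s(\xi):=\xi_k+b_s(\xi)$. The vector field

$$X_s:=-\frac{\partial_su_s}{\|\nabla_yu_s\|^2}\,(\nabla_yu_s,0)$$

is smooth and compactly supported. Its flow $\Psi_s$ leaves $z$ unchanged and satisfies $\frac d{ds}(u_s\circ\Psi_s)=0$. Hence $\Theta_k(\Psi_1(\xi))=\xi_k$. So $\Theta\circ\Psi_1$ is isotopic to $\Theta$ with compact support and preserves all coordinates with $i\ge k$. This contradicts the choice of $k$, and therefore $b$ is not removable.

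It remains to make $b$ semialgebraic. For large $R$, write $b=(R^2-\|\xi\|^2)_+^2\,\tilde b$ with $\tilde b\in C^\infty$. Replace $\tilde b$ by a polynomial that is sufficiently $C^1$-close to it on $B_R(0)$. The resulting function is joined to $b$ by a segment of $k$-admissible functions, so it is not removable either. □

**Theorem 6.4.** *There is a differentiable, locally Lipschitz, semialgebraic function $f:\mathbb R^7\to\mathbb R$, of class $C^1$ outside the origin, for which no smoothing function is M-consistent at all points of a neighborhood of the origin.*

*Proof.* Take $b$ from Lemma 6.3 and define $f$ by (11). Note that $-e_k\notin K_b$. Suppose that $s_f$ is M-consistent at all points near $0$.

By Lemma 3.1 b) at the origin, there is $r\in(0,1)$ such that $\nabla_ys_f(\cdot,\mu)\ne-e_k$ on $B_r(0)$ for all small $\mu$. We may assume that M-consistency holds on $B_r(0)$. At each $x\ne0$ in this ball we then have $\mathcal L(x)=\{\nabla f(x)\}$. By Lemma 3.1 b) and compactness, $s_f(\cdot,\mu)\to f$ in the $C^1$ norm on the shell $\{r/2\le\|x\|\le r\}$.

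Let $\theta$ be a smooth function supported in $B_r(0)$ and equal to $1$ on $B_{r/2}(0)$. The function

$$F:=f+\theta\cdot\big(s_f(\cdot,\mu)-f\big)$$

is $C^1$ on $\mathbb R^7$. It equals $s_f(\cdot,\mu)$ on $B_{r/2}(0)$, is $C^1$-close to $f$ on the shell, and equals $f$ outside $B_r(0)$. Since $\nabla_yf$ takes values in the compact set $K_b$, we obtain $\nabla_yF\ne-e_k$ everywhere once $\mu$ is small.

The slices $F(\cdot,\cdot,t)$, $t\in[-1,1]$, thus form a $C^1$-continuous path of $k$-admissible functions with supports in a common compact set. This path begins at $f(\cdot,\cdot,-1)=0$ and ends at $f(\cdot,\cdot,1)=b$. Hence $b$ is removable, a contradiction. □

## 7 Final remarks

Consider the functions $f=g\circ G\circ H$ of [5, Theorem 4.5], where $G(y)=[p_i(y_i)]_{i=1}^m$ consists of finite max-functions. Under the rank condition, the proof of Theorem 4.2 gives an explicit criterion. Some smoothing function is M-consistent at $\bar x$ if and only if the $i$-th component of $\nabla g(G(H(\bar x)))$ is nonnegative whenever $p_i$ has a kink at $H_i(\bar x)$. Outside this case, the conclusion of that theorem cannot be strengthened to (1), however the smoothing function is constructed.

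Our negative results concern the limit set $\mathcal L$. They assert no rate of convergence for the gradients, such as the bound $c\mu_k$ used in [5, Theorem 3.4].

Every differentiable, locally Lipschitz, semialgebraic function on $\mathbb R^n$ has an everywhere M-consistent smoothing function if $n=2$, and this is false if $n=7$. We leave the dimensions $3\le n\le6$ open.
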